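\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The Worst-Case Horizon of Off-Policy $n$-Step TD-Learning\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how long the sampling horizon $n$ must be for off-policy $n$-step temporal difference (TD)-learning to converge with arbitrary linear features. We consider all problems with $N$ states, discount factor $\gamma$, and importance ratios at most $\rho$. If $\gamma^2\rho\le1$, every horizon works. If $\gamma^2\rho>1$, we prove that the worst-case horizon is $(N-\frac12\log_\kappa N)/v+O(1)$, where $\kappa>1$ and $v<1$ are obtained from $\gamma$ and $\rho$ by solving one scalar equation. The analysis has two parts. The first proves the upper bound, which involves neither the features nor the unknown stationary distribution. The second constructs one problem, with one feature, on which projected value iteration and TD-learning diverge at every horizon up to that bound minus a constant. The same method shows that TD($\lambda$) needs $1-\lambda$ to be exponentially small in $N$, and gives its order up to a constant factor.
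\end{abstract}

\section{Introduction}

Temporal-difference (TD) learning~\cite{sutton88} is the basic method for evaluating a policy in reinforcement learning. With linear function approximation, it converges when the data come from the policy being evaluated~\cite{tvr}. It can diverge when they come from another policy~\cite{baird,tvr}.

Gradient and emphatic methods~\cite{gtd,etd} restore convergence by changing the update. The unchanged update converges when the two policies are close relative to the discount factor. Conditions of this kind were given by Bertsekas and Yu~\cite{by} and, for reversible chains, by Overmars, Goseling and Boucherie~\cite{ogb}.

A third remedy is to bootstrap later. Bertsekas and Yu~\cite{by} showed that a trace parameter $\lambda$ close enough to one restores contraction. Chen, Khodadadian and Maguluri~\cite{ckm} proved that $n$-step TD-learning converges once $\gamma^n<\sqrt{d_{\min}}$, where $d_{\min}$ is the smallest stationary probability under the behavior policy. They point out that $d_{\min}$ is unknown to the learner. Related conditions appear in~\cite{carvalho,lee}. The closest work, and our starting point, is that of Lim and Lee~\cite{ll}. They give sufficient horizons that are logarithmic in $1/d_{\min}$, in the conditioning of the features and in the number of states. They also observe that stability is not monotone in $n$, and suggest that their bound may therefore be hard to sharpen.

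These results leave two questions open. Is there a horizon that is safe for all features and all transition probabilities? The bounds above give none, even for two states. If there is one, how long must it be?

We answer both questions in terms of the number of states $N$, the discount factor $\gamma$, and a bound $\rho$ on the importance ratios. Let $n^*(N)$ be the least horizon from which convergence is guaranteed. Our main result, Theorem~\ref{thm:main}, states that
\[
n^*(N)=
\begin{cases}
1, & \gamma^2\rho\le1,\\[2pt]
\dfrac1v\Big(N-\dfrac12\log_\kappa N\Big)+O(1), & \gamma^2\rho>1,
\end{cases}
\]
with $\kappa>1$ and $v\in(0,1)$ given in Lemma~\ref{lem:delta}. For example, $1/v\approx299$ when $\gamma=0.99$ and $\rho=2$. A safe horizon can thus be chosen without knowing the transition probabilities, but it must be longer than the number of states when $N$ is large.

First, we prove the upper bound. The main tool is a sharp estimate of the resolvent of the target chain in the norm of the behavior chain. Passing from resolvents to matrix powers is classical~\cite{te}, as is the study of bounds that depend on the dimension~\cite{young,szehr}. The estimate itself is, to our knowledge, new. Next, we give a matching example. It diverges at all horizons up to $n^*(N)-O(1)$ simultaneously, so the non-monotonicity found in~\cite{ll} cannot be exploited in the worst case. Lastly, we obtain the corresponding threshold for TD($\lambda$), and carry both $n$-step bounds over to the stochastic algorithms under i.i.d.\ and Markovian sampling.

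\section{Preliminaries}

\subsection{Notation}
Inequalities, absolute values and positive parts $(\cdot)_+$ of vectors and matrices are entrywise. The vectors $e_i$ form the standard basis, and $\mathbf 1$ is the all-ones vector. Given a positive probability vector $d$ and $D=\operatorname{diag}(d)$, we write $\langle f,g\rangle=\sum_i d_i\overline{f_i}g_i$ and $\|f\|=\langle f,f\rangle^{1/2}$. The induced matrix norm is also written $\|\cdot\|$. It is monotone on nonnegative matrices. A matrix is Schur if its eigenvalues have modulus less than one, and Hurwitz if they have negative real parts.

The letters $c$ and $C$, with or without subscripts, denote positive constants that may change between statements. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\gamma$, $\rho$ and the parameter $\delta$ introduced below.

\subsection{Markov decision process}
Consider a Markov decision process (MDP) with states $\{1,\dots,N\}$, finitely many actions, and discount factor $\gamma\in(0,1)$. A target policy $\pi$ has transition matrix $P$, expected reward vector $R$, and value function $V^\pi=(I-\gamma P)^{-1}R$. The data are generated by a behavior policy $\beta$ with transition matrix $P^\beta$.

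\begin{definition}
For $\rho>1$, the class $\mathcal M(N,\rho)$ consists of all $N$-state MDPs with policies $\pi,\beta$ such that $P^\beta$ is irreducible and $\pi(a|s)\le\rho\,\beta(a|s)$ for all $s,a$.
\end{definition}

Throughout, $d>0$ is the stationary distribution of $P^\beta$. Since $P\le\rho P^\beta$,
\begin{equation}\label{eq:dom}
d^\top P\le\rho\,d^\top .
\end{equation}
Our bounds on $P$ use only~\eqref{eq:dom} and the fact that $P$ is stochastic.

A feature matrix is any $\Phi\in\mathbb R^{N\times m}$ of full column rank, with $1\le m\le N$. Its $s$-th row is $\phi(s)^\top$. The orthogonal projection onto its range is $\Pi=\Phi(\Phi^\top D\Phi)^{-1}\Phi^\top D$.

\subsection{Review of $n$-step methods}
Let $T(x)=R+\gamma Px$. The two model-based algorithms studied in~\cite{ll} are $n$-step projected value iteration ($n$-PVI) and the expected $n$-step TD update:
\begin{align}
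\Phi\theta_{k+1}&=\Pi T^n(\Phi\theta_k),\label{eq:pvi}\\
\theta_{k+1}&=\theta_k+\alpha\,\Phi^\top D\big(T^n(\Phi\theta_k)-\Phi\theta_k\big).\label{eq:det}
\end{align}
Their linear parts are $A_n$ and $I+\alpha B_n$, where
\[
A_n=\gamma^n(\Phi^\top D\Phi)^{-1}\Phi^\top DP^n\Phi,\qquad B_n=\Phi^\top D(\gamma^nP^n-I)\Phi .
\]
Iteration~\eqref{eq:pvi} converges if $A_n$ is Schur, and~\eqref{eq:det} converges for small $\alpha>0$ if $B_n$ is Hurwitz. In both cases the limit is the unique solution $\theta^n_*$ of $\Phi\theta=\Pi T^n(\Phi\theta)$.

\begin{definition}[Worst-case horizon]
$n^*(N)$ is the least $n_0\ge1$ such that $B_n$ is Hurwitz for every $n\ge n_0$, every problem in $\mathcal M(N,\rho)$, and every feature matrix.
\end{definition}

The following elementary lemma shows that requiring $A_n$ to be Schur defines the same number. For $f\ge0$, $f\ne0$, put
\[
q_n(f)=\gamma^n\langle f,P^nf\rangle/\|f\|^2 .
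\]

\begin{lemma}\label{lem:equiv}
For a fixed problem and horizon, the following are equivalent:
\begin{enumerate}
\item $q_n(f)<1$ for every nonzero $f\ge0$;
\item $B_n$ is Hurwitz for every $\Phi$;
\item $A_n$ is Schur for every $\Phi$.
\end{enumerate}
They hold whenever $\gamma^n\|P^n\|\le1$.
\end{lemma}
\begin{proof}
For the single feature $\Phi=f$, we have $A_n=q_n(f)$ and $B_n=(q_n(f)-1)\|f\|^2$. So each of items 2 and 3 implies item 1.

Assume item 1. Let $x\neq0$ be a complex vector and $u=\Phi x$. Since $P\ge0$,
\[
\gamma^n|\langle u,P^nu\rangle|\le q_n(|u|)\|u\|^2<\|u\|^2 .
\]
If $A_nx=\mu x$, then $\mu\|u\|^2=\gamma^n\langle u,P^nu\rangle$, so $|\mu|<1$. If $B_nx=\mu x$, then $\mu\,x^*x=\gamma^n\langle u,P^nu\rangle-\|u\|^2$, so $\operatorname{Re}\mu<0$.

Finally, $\gamma^n\|P^n\|\le1$ and $q_n(f)\ge1$ would give $\|\gamma^nP^nf-f\|^2\le0$. This is impossible because $\gamma^nP^n$ has spectral radius $\gamma^n<1$.
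\end{proof}

The next condition is essentially that of Bertsekas and Yu~\cite{by}; see also~\cite{bertsekas}.

\begin{lemma}\label{lem:small}
We have $\|P\|\le\sqrt\rho$. In particular, $n^*(N)=1$ if $\gamma^2\rho\le1$.
\end{lemma}
\begin{proof}
By Jensen's inequality and~\eqref{eq:dom}, $\|Pf\|^2\le d^\top P|f|^2\le\rho\|f\|^2$. Now apply Lemma~\ref{lem:equiv}.
\end{proof}

The rest of the paper treats the remaining case.

\begin{assumption}
$\gamma^2\rho>1$.
\end{assumption}

For a parameter $\delta\in(0,\frac12)$, define
\begin{equation}\label{eq:param}
b=(\rho-1)\delta,\qquad \kappa=\frac1{2\sqrt{\delta(1-\delta)}},\qquad p=\frac{b}{1-2\delta},\qquad v=\frac{b+p}{1+b}.
\end{equation}
Then $\kappa>1$. Let $\bar\delta=1/(\rho+1)$. For $\delta<\bar\delta$ we have $p,v\in(0,1)$. At $\delta=\bar\delta$ we have $p=v=1$ and $(1+b)\kappa=\sqrt\rho$.

\begin{lemma}\label{lem:delta}
There is a unique $\delta_*\in(0,\bar\delta)$ at which
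\begin{equation}\label{eq:crit}
\gamma\,(1+b)\,\kappa^{v}=1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $F(\delta)=\ln(1+b)+v\ln\kappa$. We have
\[
(\ln\kappa)'=-\frac{1-2\delta}{2\delta(1-\delta)},\qquad v=\frac{2b(1-\delta)}{(1-2\delta)(1+b)},
\]
so $v(\ln\kappa)'=-(\ln(1+b))'$ and $F'=v'\ln\kappa$. This is positive on $(0,\bar\delta)$, because $1-v=(1-p)/(1+b)$ has a negative derivative there. Moreover, $F(0+)=0<\ln(1/\gamma)<\frac12\ln\rho=F(\bar\delta)$.
\end{proof}

With $\kappa$ and $v$ evaluated at $\delta_*$, we set
\begin{equation}\label{eq:H}
H(N)=\frac1v\Big(N-\frac12\log_\kappa N\Big).
\end{equation}

\section{Multi-step projected Bellman operator}\label{sec:upper}

The Lipschitz constant of $\Pi T^n$ in $\|\cdot\|$ is at most $\gamma^n\|P^n\|$. In this section we bound it uniformly over $\mathcal M(N,\rho)$.

The idea of the key lemma is to sort the states by the value of a discounted sum and to add them one at a time. Each new state multiplies a suitable potential by at most $\kappa$, up to an additive term, however small the stationary probabilities are.

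\begin{lemma}\label{lem:key}
Let $\delta\in(0,\frac12)$ and $\varepsilon\in[0,1]$. Suppose that $h,f\ge0$ satisfy
\begin{equation}\label{eq:sub}
(1+b+\varepsilon P_{ii})\,h_i\le(Ph)_i+f_i,\qquad i=1,\dots,N.
\end{equation}
Then the following statements hold.
\begin{enumerate}
\item $\|h\|\le\Lambda_N\|f\|$, where $\Lambda_N=b^{-1}\kappa^{N-1}\min\{N^{3/2},\ \kappa^2(\kappa-1)^{-3/2}\}$.
\item If $\delta<\bar\delta$, then $\|h\|\le C\kappa^Ne^{-c\varepsilon N}\|f\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
By homogeneity, it suffices to treat $\|f\|\le1$ and $h\ne0$. Label the states so that $h_1\ge\dots\ge h_N$, and put
\[
W_k=\sum_{i\le k}d_i,\qquad U_k=\sum_{i\le k}d_ih_i,\qquad x_k=\frac{U_k}{\sqrt{W_k}},\qquad z_k=1-\frac{h_kW_k}{U_k}\in[0,1].
\]
Since $d_k\le W_k$ and $h_k\le U_k/W_k$,
\begin{equation}\label{eq:hx}
\|h\|^2\le\sum_{k=1}^Nx_k^2 .
\end{equation}

Fix $k$ and let $y=(h-h_k\mathbf 1)_+$, so that $d^\top y=z_kU_k$. By~\eqref{eq:sub},
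\[
(Py)_i\ge(Ph)_i-h_k\ge(h_i-h_k)+bh_i-f_i .
\]
Denote the slack in this inequality at $i=k$ by
\begin{equation}\label{eq:sigma}
\sigma_k=\sum_jP_{kj}(h_j-h_k)_+-bh_k+f_k\ge0 .
\end{equation}
Sum over $i\le k$ with weights $d_i$. The Cauchy--Schwarz inequality gives $\sum_{i\le k}d_if_i\le\sqrt{W_k}$, and $(Py)_i\ge0$ for $i>k$. Hence, by~\eqref{eq:dom},
\[
z_kU_k+bU_k-\sqrt{W_k}+d_k\sigma_k\le d^\top Py\le\rho\,z_kU_k .
\]
Dividing by $(\rho-1)U_k$ and rearranging,
\begin{equation}\label{eq:t}
t_k:=z_k+\frac1{(\rho-1)x_k}\ \ge\ \delta+\frac{d_k\sigma_k}{(\rho-1)U_k}\ \ge\ \delta .
\end{equation}
Since $z_1=0$, this gives $x_1\le1/b$.

For $k\ge2$, let $w_k=W_{k-1}/W_k\in(0,1)$. From the definitions,
\begin{equation}\label{eq:U}
\frac{d_kh_k}{U_k}=(1-w_k)(1-z_k),\qquad \frac{U_{k-1}}{U_k}=w_k+(1-w_k)z_k .
\end{equation}
Therefore $x_{k-1}=G(z_k,w_k)\,x_k$, where
\begin{equation}\label{eq:G}
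G(t,w):=\frac{w+(1-w)t}{\sqrt w}
=\frac1\kappa+\frac{\big(\sqrt{(1-\delta)w}-\sqrt\delta\big)^2+(1-w)(t-\delta)}{\sqrt w}.
\end{equation}
Replacing $z_k$ by $t_k$, we obtain
\[
G(t_k,w_k)\,x_k=x_{k-1}+\frac{1-w_k}{(\rho-1)\sqrt{w_k}} .
\]
As $t_k\ge\delta$, the first form in~\eqref{eq:G} gives $G(t_k,w_k)\ge\delta/\sqrt{w_k}$, and the second gives $G(t_k,w_k)\ge1/\kappa$. Consequently,
\begin{equation}\label{eq:rec}
x_k\le\kappa_k\,x_{k-1}+\frac1b,\qquad \kappa_k:=\frac1{G(t_k,w_k)}\le\kappa .
\end{equation}
It follows that
\[
x_k\le b^{-1}(1+\kappa+\dots+\kappa^{k-1})\le b^{-1}\min\{N\kappa^{N-1},\ \kappa^k/(\kappa-1)\}.
\]
Together with~\eqref{eq:hx}, this proves item 1. Item 2 follows by examining when $\kappa_k$ is close to $\kappa$, and is proved in Appendix~\ref{app:key}.
\end{proof}

Item 1 controls the resolvent at the real point $1+b$ and gives the slope of $H(N)$. Item 2 shows that the bound improves away from that point on the circle of radius $1+b$, and gives the logarithmic term.

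\begin{theorem}\label{thm:power}
Let $\delta\in(0,\frac12)$. For every problem in $\mathcal M(N,\rho)$ and every $n\ge0$, the following statements hold.
\begin{enumerate}
\item $\|((1+b)I-P)^{-1}\|\le\Lambda_N$ and $\|P^n\|\le(1+b)^{n+1}\Lambda_N$.
\item If $\delta<\bar\delta$, then $\|P^n\|\le C(1+b)^n\kappa^N/\sqrt N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\zeta=(1+b)e^{\mathrm i\vartheta}$, let $f\in\mathbb C^N$, and put $u=(\zeta I-P)^{-1}f$. Then
\[
|\zeta-P_{ii}|\,|u_i|\le|f_i|+\sum_{j\ne i}P_{ij}|u_j| .
\]
Also, $|\zeta-P_{ii}|\ge\operatorname{Re}\big(e^{-\mathrm i\vartheta}(\zeta-P_{ii})\big)=1+b-P_{ii}\cos\vartheta$. Adding $P_{ii}|u_i|$ to both sides gives
\[
\big(1+b+(1-\cos\vartheta)P_{ii}\big)|u_i|\le(P|u|)_i+|f_i| .
\]
Thus $|u|$ and $|f|$ satisfy~\eqref{eq:sub} with $\varepsilon=\sin^2(\vartheta/2)\le1-\cos\vartheta$.

At $\vartheta=0$, item 1 of Lemma~\ref{lem:key} gives the resolvent bound. The Neumann series gives $0\le P^n\le(1+b)^{n+1}((1+b)I-P)^{-1}$, which proves item 1.

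For item 2, Lemma~\ref{lem:key} gives $\|(\zeta I-P)^{-1}\|\le C\kappa^Ne^{-cN\sin^2(\vartheta/2)}$. By Cauchy's formula, $P^n$ is the average of $\zeta^{n+1}(\zeta I-P)^{-1}$ over the circle $|\zeta|=1+b$. Taking $\vartheta$ to be the principal argument, we have $\sin^2(\vartheta/2)\ge\vartheta^2/10$. So the average of $e^{-cN\sin^2(\vartheta/2)}$ is $O(N^{-1/2})$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every problem in $\mathcal M(N,\rho)$ and every $\Phi$, the map $\Pi T^n$ is a contraction in $\|\cdot\|$, $A_n$ is Schur, and $B_n$ is Hurwitz, provided that $n\ge H(N)+C$. The same conclusions hold under the explicit condition
\begin{equation}\label{eq:explicit}
n>\frac1{1-\gamma}\left[(N-1)\ln\frac{\rho-1}{1-\gamma}+\ln\frac{9N^3}{(1-\gamma)^2}\right].
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:equiv}, it suffices to show that $\gamma^n\|P^n\|<1$. Item 2 of Theorem~\ref{thm:power} at $\delta_*$, together with~\eqref{eq:crit}, gives
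\begin{equation}\label{eq:modulus}
\gamma^n\|P^n\|\le C_1\kappa^{N-vn}/\sqrt N=C_1\kappa^{-v(n-H(N))}.
\end{equation}
This proves the first claim.

For the second, choose $\delta$ so that $b=(1-\gamma)/2$. Since $\rho-1>\gamma^{-2}-1\ge2(1-\gamma)$, we have $\delta<\frac14$. Then
\[
\kappa^2\le\frac1{2\delta}=\frac{\rho-1}{1-\gamma},\qquad \gamma(1+b)\le e^{-b},\qquad \frac{1+b}b\le\frac3{1-\gamma}.
\]
Item 1 of Theorem~\ref{thm:power} now yields
\[
\gamma^{2n}\|P^n\|^2\le e^{-(1-\gamma)n}\,\frac{9N^3}{(1-\gamma)^2}\Big(\frac{\rho-1}{1-\gamma}\Big)^{N-1},
\]
which is less than one under~\eqref{eq:explicit}.
\end{proof}

\begin{remark}
The usual identity $\Phi\theta_*^n-V^\pi=\gamma^n\Pi P^n(\Phi\theta^n_*-V^\pi)+\Pi V^\pi-V^\pi$ gives
\[
\|\Phi\theta_*^n-V^\pi\|\le\frac{\|\Pi V^\pi-V^\pi\|}{1-\gamma^n\|P^n\|}.
\]
By~\eqref{eq:modulus}, the approximation factor tends to one geometrically in $n-H(N)$.
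\end{remark}

\begin{remark}
When $\beta>0$, inequality~\eqref{eq:dom} also holds for the target chain on state-action pairs, with weights $d_s\beta(a|s)$. So Theorem~\ref{thm:upper} applies to action values, the setting of~\cite{ckm}, with $N$ the number of pairs.
\end{remark}

\section{Deterministic algorithms}\label{sec:lower}

We now show that the horizon in Theorem~\ref{thm:upper} is necessary for~\eqref{eq:pvi} and~\eqref{eq:det}. A chain with a reset action is a familiar hard example in reinforcement learning. What matters here is the choice of its speed and of the feature.

\begin{example}[Ladder]\label{ex:ladder}
Let $N\ge2$ and $p\in(0,1]$. All rewards are zero, and there are two actions. The action \emph{continue} moves from a state $i<N$ to $i+1$ with probability $p$ and otherwise stays at $i$. At state $N$, it stays. The action \emph{reset} moves to state 1. The target policy always continues, and the behavior policy continues with probability $1/\rho$. This problem belongs to $\mathcal M(N,\rho)$.
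\end{example}

The stationarity equation of the ladder is $\rho\,d^\top=d^\top P+(\rho-1)e_1^\top$. With $w=p/(\rho-1+p)$, its solution is
\[
d_i=(1-w)w^{i-1}\quad(i<N),\qquad d_N=w^{N-1}.
\]
Let $S=D^{1/2}PD^{-1/2}$ and $M=N-1$. The matrix $S$ is upper triangular, and
\begin{equation}\label{eq:S}
(S^n)_{i,i+k}=\binom nk\Big(\frac p{\sqrt w}\Big)^k(1-p)^{n-k}\qquad(1\le i\le i+k\le M),
\end{equation}
where the right side is zero for $k>n$. If $p$ is given by~\eqref{eq:param} for some $\delta\le\bar\delta$, then $b+p=2(1-\delta)p$, and
\begin{equation}\label{eq:w}
w=\frac{\delta}{1-\delta},\qquad \frac p{\sqrt w}=\kappa\,(b+p).
\end{equation}
This is the value of $w$ at which the square in~\eqref{eq:G} vanishes.

\begin{theorem}\label{thm:lower}
Consider the ladder with $p$ evaluated at $\delta_*$. For all sufficiently large $N$, there is a single nonnegative feature $\phi\in\mathbb R^N$ such that
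\[
q_n(\phi)>1\qquad\text{for every }1\le n\le H(N)-C .
\]
For all these $n$ and every $\theta_0\ne0$, the iterates of~\eqref{eq:pvi} satisfy $|\theta_k|\to\infty$. So do those of~\eqref{eq:det}, for every $\alpha>0$.
\end{theorem}
\begin{proof}
Let $Y_n$ be a binomial random variable with parameters $n$ and $v$. We have $b+p=(1+b)v$ and $1-p=(1+b)(1-v)$. Hence~\eqref{eq:crit}, \eqref{eq:S} and~\eqref{eq:w} give
\[
\gamma^n(S^n)_{i,i+k}=\kappa^{k-vn}\,\mathbb P(Y_n=k)\qquad(1\le i\le i+k\le M).
\]
By the strict inequality between weighted arithmetic and geometric means,
\[
\Gamma:=(1-v+v\kappa)\,\kappa^{-v}>1 .
\]
Fix $\eta\in(0,1)$ with $(1-\eta)\Gamma>1+2\eta$, and take $N$ so large that $\eta M\ge1$. Define $\phi=D^{-1/2}g$, where
\[
g_1=g_M=\sqrt{\eta M},\qquad g_i=1\quad(1<i<M),\qquad g_N=0 .
\]
Put $\omega(k)=\sum_{i=1}^{M-k}g_ig_{i+k}$, which is zero for $k\ge M$. Then
\[
\omega(0)\le(1+2\eta)M,\qquad\omega(k)\ge M-k,\qquad\omega(M-1)=\eta M,
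\]
and
\begin{equation}\label{eq:q}
q_n(\phi)=\frac{\gamma^n g^\top S^ng}{g^\top g}=\frac{\mathbb E\big[\omega(Y_n)\,\kappa^{Y_n-vn}\big]}{\omega(0)} .
\end{equation}

First, let $1\le n\le\eta M$. Then $\omega(Y_n)\ge(1-\eta)M$ and $\mathbb E[\kappa^{Y_n-vn}]=\Gamma^n$. Therefore
\[
q_n(\phi)\ge\frac{1-\eta}{1+2\eta}\,\Gamma^n>1 .
\]

Next, let $\eta M<n\le H(N)-C$, where $C\ge2/v$ will be chosen below. By~\eqref{eq:H},
\begin{equation}\label{eq:gap}
M-1-vn\ge\tfrac12\log_\kappa N+vC-2\ge0 .
\end{equation}
Let $k=\min\{M-1,\lceil vn+\sqrt M\rceil\}$. Then $0\le k-vn\le2\sqrt{n/\eta}$. The de Moivre--Laplace local limit theorem~\cite[Ch.~VII]{feller} implies that $\sqrt n\,\mathbb P(Y_n=k)$ is bounded away from zero for large $n$, uniformly over this range of $k$. Since $\eta M<n\le N/v$, we get $\mathbb P(Y_n=k)\ge c_0/\sqrt N$ for large $N$, with $c_0$ independent of $C$.

We keep only the term $Y_n=k$ in~\eqref{eq:q}. If $k=M-1$, then~\eqref{eq:gap} gives
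\[
q_n(\phi)\ge\frac{\eta\,c_0}{1+2\eta}\,\kappa^{vC-2},
\]
which exceeds one for a suitable $C$. Otherwise $k-vn\ge\sqrt M$ and $\omega(k)\ge1$, so
\[
q_n(\phi)\ge\frac{c_0\,\kappa^{\sqrt M}}{(1+2\eta)N^{3/2}},
\]
which exceeds one for large $N$.

Finally, the rewards are zero and $\Phi=\phi$. So~\eqref{eq:pvi} multiplies $\theta_k$ by $q_n(\phi)>1$, and~\eqref{eq:det} multiplies it by $1+\alpha(q_n(\phi)-1)\|\phi\|^2>1$.
\end{proof}

The two bounds together give the main result.

\begin{theorem}[Worst-case horizon]\label{thm:main}
Let $\gamma^2\rho>1$, and let $\kappa$ and $v$ be given by~\eqref{eq:param} and~\eqref{eq:crit}. There is a constant $C=C(\gamma,\rho)$ such that, for every $N\ge1$,
\[
\left|\,n^*(N)-\frac1v\Big(N-\frac12\log_\kappa N\Big)\right|\le C .
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} shows that $n^*(N)$ is finite for every $N$. For large $N$, the claim follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. Enlarging $C$ covers the finitely many remaining values of $N$.
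\end{proof}

\begin{remark}
The slope $1/v$ always exceeds one. For fixed $\rho$, it tends to one as $\gamma\downarrow\rho^{-1/2}$, because then $\delta_*\to\bar\delta$. Thus $\lim_N n^*(N)/N$ jumps from $0$ to $1$ at $\gamma^2\rho=1$. For instance, let $\gamma=0.99$, and let the behavior policy follow the target except for a fixed exploration probability. If this probability is $1.99\%$, one-step TD is always stable. If it is $2\%$, there are problems on which every $n\le N$ is unstable.

As $\gamma\uparrow1$, equation~\eqref{eq:crit} gives $1-\gamma\sim\frac v2\ln\frac1v$, and hence
\[
\frac1v\sim\frac1{2(1-\gamma)}\ln\frac1{1-\gamma}.
\]
In this limit, the explicit rule~\eqref{eq:explicit} has twice the optimal slope.
\end{remark}

\begin{remark}
The sufficient horizons of~\cite{ckm,ll} can be arbitrarily far from necessary. Take the two-state ladder with $\phi$ proportional to $D^{-1/2}\mathbf 1$ and $\max_s\phi(s)=1$, and let $p\to0$. Then $d_{\min}\to0$ and $\|\Pi\|_\infty\to\infty$, so those horizons tend to infinity, whereas~\eqref{eq:explicit} is unchanged.

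The dependence on $\rho$ cannot be removed. The same example with $p=1$ has $q_n(\phi)=\gamma^n(1+\sqrt{\rho-1})/2$.
\end{remark}

\begin{example}
Let $\gamma=0.99$ and $\rho=2$. Solving~\eqref{eq:crit} gives $\delta_*\approx0.001673$, $p\approx0.00168$, $\kappa\approx12.2$ and $1/v\approx299$. On this ladder $d_{\min}=\Theta(w^N)$. To leading order, the condition $\gamma^n<\sqrt{d_{\min}}$ asks for $318N$ steps, and Theorem~4 of~\cite{ll}, with $\max_s\phi(s)=1$, asks for $636N$ steps. By Theorem~\ref{thm:lower}, the latter can be improved here by a factor of only about $2.1$.

The slow speed of the ladder is essential. For $p=1$ we have $d_{\min}=2^{1-N}$, so every $n\ge34.5N$ is stable.
\end{example}

The resolvent bound also settles the corresponding question for off-policy TD($\lambda$) with full importance sampling. Its expected update has the matrix $\Phi^\top D(P_\lambda-I)\Phi$, where
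\[
P_\lambda=(1-\lambda)\sum_{n\ge1}\lambda^{n-1}\gamma^nP^n .
\]
Let $\lambda^*(N)$ be the infimum of the $\lambda_0\in[0,1]$ such that this matrix is Hurwitz for every $\lambda\in(\lambda_0,1]$, every problem in $\mathcal M(N,\rho)$, and every $\Phi$.

\begin{theorem}\label{thm:lambda}
If $\gamma^2\rho>1$, then $1-\lambda^*(N)=\Theta(K^{-N})$, where $K>1$ is given by
\[
K=\begin{cases}
\dfrac{\gamma(\rho-1)}{2\sqrt{(1-\gamma)(\gamma\rho-1)}}, & \gamma\ge\dfrac{\rho+1}{2\rho},\\[12pt]
\gamma\sqrt\rho, & \gamma<\dfrac{\rho+1}{2\rho}.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:lambda}. In the worst case, the geometric mixture of horizons used by TD($\lambda$) must have a mean $1/(1-\lambda)$ that is exponential in $N$, whereas a fixed horizon linear in $N$ suffices.

\section{Off-policy $n$-step TD-learning}

We now pass to the model-free algorithm. At iteration $i$, it receives a segment $\tau_i=(s_0,a_0,\dots,a_{n-1},s_n)$ generated by $\beta$, with rewards $r_1,\dots,r_n$. It then updates
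\begin{equation}\label{eq:td}
\theta_{i+1}=\theta_i+\alpha_i\,\xi(\tau_i)\Big(\sum_{k=0}^{n-1}\gamma^kr_{k+1}+\gamma^n\phi(s_n)^\top\theta_i-\phi(s_0)^\top\theta_i\Big)\phi(s_0),
\end{equation}
where $\xi(\tau_i)=\prod_{k<n}\pi(a_k|s_k)/\beta(a_k|s_k)$.

In the i.i.d.\ model, the segments are independent and $s_0\sim d$. In the Markovian model, they are the successive overlapping windows of one trajectory. The step-sizes are deterministic and satisfy $\alpha_i>0$, $\sum_i\alpha_i=\infty$ and $\sum_i\alpha_i^2<\infty$. In the Markovian model, we also assume that $1/\alpha_{i+1}-1/\alpha_i$ has a finite limit.

We use the following result from~\cite[Theorems 6 and 7, and the last remark of Section 5]{ll}: in either model, if $B_n$ is Hurwitz, then $\theta_i\to\theta_*^n$ almost surely.

\begin{theorem}
In both sampling models, the following statements hold.
\begin{enumerate}
\item If $n\ge H(N)+C$ or~\eqref{eq:explicit} holds, then $\theta_i\to\theta^n_*$ almost surely, for every problem in $\mathcal M(N,\rho)$ and every $\Phi$.
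\item Fix the step-sizes, and take the ladder and the feature $\phi$ of Theorem~\ref{thm:lower}. For all but countably many $t>0$, the choice $\Phi=t\phi$ gives $|\theta_i|\to\infty$ almost surely, for every $1\le n\le H(N)-C$ and every $\theta_0\ne0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 follows from Theorem~\ref{thm:upper} and the cited result.

In item 2, the update is $\theta_{i+1}=(1+\alpha_iZ(\tau_i))\theta_i$, where
\[
Z(\tau)=t^2\,\xi(\tau)\,\phi(s_0)\big(\gamma^n\phi(s_n)-\phi(s_0)\big).
\]
There are countably many triples $(n,i,\tau)$. So outside a countable set of $t$, no factor $1+\alpha_iZ(\tau)$ is zero. The stationary mean of $Z$ is the scalar $B_n$, which is positive by Theorem~\ref{thm:lower}.

We claim that $\sum_i\alpha_i(Z(\tau_i)-B_n)$ converges almost surely. In the i.i.d.\ model, its partial sums form an $L^2$-bounded martingale. In the Markovian model, we use the standard Poisson equation argument~\cite{bmp}. The segments of positive probability form a finite irreducible chain, with transition matrix $Q$, say. Hence $Z-B_n=\psi-Q\psi$ for some function $\psi$, and
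\[
Z(\tau_i)-B_n=\big[\psi(\tau_{i+1})-Q\psi(\tau_i)\big]+\big[\psi(\tau_i)-\psi(\tau_{i+1})\big].
\]
The first bracket gives an $L^2$-bounded martingale. The second gives a convergent series by summation by parts, because $|\alpha_{i+1}-\alpha_i|$ is at most a constant multiple of the summable sequence $\alpha_i\alpha_{i+1}$. This proves the claim.

For large $i$, we have $\ln|1+\alpha_iZ(\tau_i)|\ge\alpha_iZ(\tau_i)-\alpha_i^2Z(\tau_i)^2$. Therefore $\ln|\theta_i|-B_n\sum_{j<i}\alpha_j$ is almost surely bounded below, and $|\theta_i|\to\infty$.
\end{proof}

\section{Conclusion}

We have determined the worst-case horizon of off-policy $n$-step TD-learning with linear features, up to an additive constant. It can be bounded without knowing the features or the transition probabilities. Once $\gamma^2\rho>1$, it grows linearly in the number of states, with slope greater than one. A guarantee for substantially shorter horizons must therefore use more information, such as a lower bound on $d_{\min}$ or a restriction on the features. We have not made the additive constant explicit. The results concern stability only, and do not address the variance of the importance weights at these horizons.

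\begin{thebibliography}{99}
\bibitem{baird} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{ICML}, 1995.
\bibitem{bmp} A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{bertsekas} D.~P. Bertsekas. Approximate policy iteration: A survey and some new methods. \emph{J. Control Theory Appl.}, 9(3):310--335, 2011.
\bibitem{by} D.~P. Bertsekas and H.~Yu. Projected equation methods for approximate solution of large linear systems. \emph{J. Comput. Appl. Math.}, 227:27--50, 2009.
\bibitem{carvalho} D.~S. Carvalho, P.~A. Santos, and F.~S. Melo. Multi-Bellman operator for convergence of Q-learning with linear function approximation. arXiv preprint, 2023.
\bibitem{ckm} Z.~Chen, S.~Khodadadian, and S.~T. Maguluri. Finite-sample analysis of off-policy natural actor-critic with linear function approximation. arXiv:2105.12540, 2021.
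\bibitem{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~1, 3rd ed. Wiley, 1968.
\bibitem{lee} D.~Lee. Analysis of off-policy multi-step TD-learning with linear function approximation. arXiv:2402.15781, 2024.
\bibitem{ll} H.-D. Lim and D.~Lee. Analysis of off-policy $n$-step TD-learning with linear function approximation. arXiv:2502.08941, 2025.
\bibitem{ogb} M.~Overmars, J.~Goseling, and R.~J. Boucherie. Convergence of off-policy TD(0) with linear function approximation for reversible Markov chains. arXiv:2510.25514, 2025.
\bibitem{sutton88} R.~S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3(1):9--44, 1988.
\bibitem{gtd} R.~S. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. In \emph{ICML}, 2009.
\bibitem{etd} R.~S. Sutton, A.~R. Mahmood, and M.~White. An emphatic approach to the problem of off-policy temporal-difference learning. \emph{J. Mach. Learn. Res.}, 17, 2016.
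\bibitem{szehr} O.~Szehr. Eigenvalue estimates for the resolvent of a non-normal matrix. arXiv:1305.7208, 2013.
\bibitem{te} L.~N. Trefethen and M.~Embree. \emph{Spectra and Pseudospectra}. Princeton University Press, 2005.
\bibitem{tvr} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control}, 42(5):674--690, 1997.
\bibitem{young} N.~J. Young. Norms of matrix powers. \emph{Comment. Math. Univ. Carolin.}, 19(3):415--430, 1978.
\end{thebibliography}

\appendix

\section{Proof of item 2 of Lemma~\ref{lem:key}}\label{app:key}

We keep the notation and the normalization $\|f\|\le1$ from the proof of item 1. We show that, while $x_k$ is large, at least one in every three consecutive factors $\kappa_k$ is smaller than $\kappa$ by an amount of order $\varepsilon$.

\medskip\noindent\emph{Step 1: constants.}
The condition $\delta<\bar\delta$ is equivalent to $1+b<2(1-\delta)$. Fix $L$ with $1+b<L<2(1-\delta)$, and let $w_*=\delta/(1-\delta)\in(0,1)$. At $z=z'=\delta$ and $w=w_*$, the expressions
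\[
\frac{1-z'}{1-z}\cdot\frac{w+(1-w)z}{w}\qquad\text{and}\qquad(1-w)(1-z)
\]
equal $2(1-\delta)$ and $1-2\delta$, respectively. By continuity, there is $\eta>0$, smaller than $\min\{\delta,1-w_*\}$, such that
\begin{equation}\label{eq:near}
\frac{1-z'}{1-z}\cdot\frac{w+(1-w)z}{w}\ge L,\qquad(1-w)(1-z)\ge\frac{1-2\delta}2
\end{equation}
whenever $|z-\delta|$, $|z'-\delta|$ and $|w-w_*|$ are at most $\eta$.

Let $X=\max\{1/b,\ 1/((\rho-1)\eta)\}$. Call an index $k$ \emph{large} if $x_k>X$. The index $1$ is not large. Call a large index \emph{regular} if $t_k\le\delta+\eta$ and $|w_k-w_*|\le\eta$. A regular index satisfies $|z_k-\delta|\le\eta$, because $t_k\ge\delta$ and $t_k-\eta\le z_k\le t_k$.

\medskip\noindent\emph{Step 2: three consecutive indices.}
We claim that if $k-1$, $k$ and $k+1$ are large, then
\begin{equation}\label{eq:loss}
G(t_j,w_j)\ge\frac1\kappa+c_1\varepsilon\qquad\text{for some }j\in\{k-1,k,k+1\}.
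\end{equation}

Suppose first that one of these indices, $j$, is not regular. Both terms in the last numerator of~\eqref{eq:G} are nonnegative at $(t_j,w_j)$. If $|w_j-w_*|>\eta$, the first term is $(1-\delta)(\sqrt{w_j}-\sqrt{w_*})^2\ge(1-\delta)\eta^2/4$. Otherwise $t_j>\delta+\eta$, and the second term is at least $(1-w_*-\eta)\eta$. Since $w_j\le1$ and $\varepsilon\le1$, we obtain~\eqref{eq:loss}.

Suppose now that all three indices are regular. Then $h_j=(1-z_j)U_j/W_j>0$ for each of them. For $j=k$ and $j=k+1$, equations~\eqref{eq:U} and~\eqref{eq:near} give
\[
\frac{h_{j-1}}{h_j}=\frac{1-z_{j-1}}{1-z_j}\cdot\frac{w_j+(1-w_j)z_j}{w_j}\ge L .
\]
Thus $h_j\ge Lh_k$ for all $j<k$, and $h_j\le h_k/L$ for all $j>k$.

Let $\nu=\sum_{j<k}P_{kj}$. We bound the slack~\eqref{eq:sigma} in two ways. Since $f_k\ge0$,
\[
\sigma_k\ge\big(\nu(L-1)-b\big)h_k .
\]
On the other hand,
\[
\sum_jP_{kj}(h_j-h_k)_+=(Ph)_k-h_k+\sum_{j>k}P_{kj}(h_k-h_j),
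\]
so~\eqref{eq:sub} gives
\[
\sigma_k\ge\Big(\varepsilon P_{kk}+\big(1-\tfrac1L\big)\sum_{j>k}P_{kj}\Big)h_k\ge\varepsilon\big(1-\tfrac1L\big)(1-\nu)h_k .
\]
Because $L-1>b$, the function $\max\{\nu(L-1)-b,\ (1-1/L)(1-\nu)\}$ has a positive minimum $c_2$ on $\nu\in[0,1]$. Hence $\sigma_k\ge c_2\varepsilon h_k$. By~\eqref{eq:t}, \eqref{eq:U} and~\eqref{eq:near},
\[
t_k-\delta\ge\frac{c_2\varepsilon}{\rho-1}\cdot\frac{d_kh_k}{U_k}\ge\frac{c_2(1-2\delta)}{2(\rho-1)}\,\varepsilon .
\]
Since $1-w_k\ge1-w_*-\eta>0$, equation~\eqref{eq:G} gives~\eqref{eq:loss} with $j=k$.

\medskip\noindent\emph{Step 3: iteration.}
By~\eqref{eq:loss}, among any three consecutive large indices there is one with
\[
\kappa_j\le\frac{\kappa}{1+\kappa c_1\varepsilon}\le\kappa e^{-3c\varepsilon}.
\]
Here $c>0$ is chosen so small that $e^{3c}\le1+\kappa c_1$ and $e^{2c}\le\kappa$. Put $\tilde\kappa=\kappa e^{-c\varepsilon}$, so that $\tilde\kappa\ge\sqrt\kappa>1$. The product of the $\kappa_j$ over any $\ell$ consecutive large indices is at most
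\[
\kappa^\ell e^{-3c\varepsilon\lfloor\ell/3\rfloor}\le\kappa\,\tilde\kappa^{\,\ell}.
\]
Given $k$, iterate~\eqref{eq:rec} back to the last index $k_0\le k$ that is not large. This gives
\[
x_k\le\kappa X\tilde\kappa^{\,k-k_0}+\frac\kappa b\sum_{\ell=0}^{k-1}\tilde\kappa^{\,\ell}
\le\kappa\Big(X+\frac1{b(\sqrt\kappa-1)}\Big)\tilde\kappa^{\,k}.
\]
Finally, $\sum_{k\le N}\tilde\kappa^{2k}\le\tilde\kappa^{2N}/(1-1/\kappa)$. So~\eqref{eq:hx} yields $\|h\|\le C\tilde\kappa^N=C\kappa^Ne^{-c\varepsilon N}$. \qed

\section{Proof of Theorem~\ref{thm:lambda}}\label{app:lambda}

Let $\delta_0=(1-\gamma)/(\gamma(\rho-1))$, which is the value of $\delta$ with $1+b=1/\gamma$. The first case of the theorem is the case $\delta_0\le\bar\delta$. In that case, $K$ is the value of $\kappa$ at $\delta_0$.

\medskip\noindent\emph{Stability.}
We show that $\|(I-\gamma P)^{-1}\|\le CK^N$. In the first case, this is item 1 of Theorem~\ref{thm:power} at $\delta_0$.

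In the second case, apply the same item at $\bar\delta$. There $(1+b)\kappa=\sqrt\rho$ and $\gamma(1+b)<1$, and we get
\[
\gamma^n\|P^n\|\le CK^N\big(\gamma(1+b)\big)^{n-N}.
\]
Use this bound for $n>N$. For $n\le N$, use $\gamma^n\|P^n\|\le K^n$ from Lemma~\ref{lem:small}. Summing over $n$ proves the claim.

Since $0\le P_\lambda\le(1-\lambda)(I-\gamma P)^{-1}$, we have $\|P_\lambda\|<1$ whenever $1-\lambda<K^{-N}/C$. Then $\Phi^\top D(P_\lambda-I)\Phi$ has a negative definite symmetric part, so it is Hurwitz.

\medskip\noindent\emph{Instability.}
Take the ladder with $p$ evaluated at $\delta_0$ in the first case, and with $p=1$ in the second. Define
\[
J(z)=\frac{z\,p/\sqrt w}{1-z(1-p)} .
\]
In both cases $J(\gamma)=K$. This follows from~\eqref{eq:w} in the first case, and from $w=1/\rho$ in the second.

For large $N$, let $\lambda=1-4K^{2-N}$, $z=\gamma\lambda$, and $\phi=D^{-1/2}(e_1+e_{N-1})$. Then $\|\phi\|^2=2$. By~\eqref{eq:S} and the negative binomial series,
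\[
\frac{\langle\phi,P_\lambda\phi\rangle}{\|\phi\|^2}
\ge\frac{1-\lambda}2\sum_{n\ge1}z^n(S^n)_{1,N-1}
=\frac{1-\lambda}2\cdot\frac{J(z)^{N-2}}{1-z(1-p)}
\ge2\Big(\frac{J(z)}{K}\Big)^{N-2}.
\]
The function $J$ is smooth near $\gamma$, and $\gamma-z=O(K^{-N})$. Hence the right side tends to $2$. For large $N$, the scalar $\phi^\top D(P_\lambda-I)\phi$ is therefore positive, and $1-\lambda^*(N)\le4K^{2-N}$. \qed

\end{document}
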